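\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{The Large-Alphabet Unsourced A-channel, Asymptotically Within One Bit, for Four or More Users and Joint Error Below One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the largest common codebook for the $K$-user $q$-ary unsourced A-channel under a joint error constraint $\epsilon$, with $K$, $q$ and $\epsilon$ fixed and the blocklength growing. For $K\ge4$ and every $q>K$, we improve the total payload guaranteed by the joint-decoding bound of Lancho, Fengler and Polyanskiy by more than two bits. Our main result is a converse for arbitrary codes. If $K\ge4$, $\epsilon<1/2$, and $q$ is large enough in terms of $K$ and $\epsilon$, then asymptotically no code exceeds the new bound by more than Euler's constant in nats, that is, $0.833$ bits for all users together. In this range the capacity, the dispersion and the third-order term are thus determined, and the constant term lies in an explicit interval. For $K=2,3$, under the same conditions on $\epsilon$ and $q$, the bounds match up to $O(1)$. The results carry over to group testing with A-channel designs.
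\end{abstract}

\section{Introduction}
In the A-channel, each of $K$ users sends a symbol of $[q]=\{1,\dots,q\}$, and the receiver learns which symbols are present. If user $j$ sends $X_{j,i}$ at time $i$, the output is the set
\begin{equation}\label{eq:ch}
Y_i=\{X_{1,i},\dots,X_{K,i}\}.
\end{equation}
The model is due to Chang and Wolf~\cite{CW}, and its behavior for large $K$ and $q$ was examined in~\cite{BP}. In the unsourced version, which follows~\cite{P17}, the users share one codebook of size $M$ and length $n$. Such codes serve as outer codes in coded compressed sensing~\cite{ACN} and as group-testing designs.

Lancho, Fengler and Polyanskiy~\cite{LFP} began the finite-blocklength study of this channel. Their main result, \cite[Th.~2]{LFP}, is a random-coding bound for joint decoding. It leads to the normal approximation $K\log M\approx nH+\sqrt{nV}\,\Phi^{-1}(\epsilon)$, where $H$ and $V$ are the entropy and varentropy of the output under uniform inputs. A noisy extension appears in~\cite{FLP}, and achievability bounds for general random-access channels in~\cite{YKE}. These results leave open how much better other codes can be.

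The difficulty is that converses for multiple-access channels (MACs) under average error are much coarser than single-user ones. For one user, Moulin~\cite{Mou} located the optimal $\log M$ within a few nats under regularity conditions. For two-user discrete MACs, Kosut~\cite{Kos} proved a converse with an $O(\sqrt n)$ term whose coefficient does not match achievability in general. Matching coefficients were found recently by Tan~\cite{Tan} at the corner points of the two-user Gaussian MAC, and by Yavas and Tan~\cite{YT} for a broad class of two-user discrete MACs, including the binary adder channel. The last work is the closest to ours. Its remainder is $o(\sqrt n)$, and it does not cover $K\ge3$. For $K\ge3$ the A-channel also hides multiplicities, so it is no longer an adder channel.

In this paper we bound the constant term. Let $M^*$ be the largest codebook size with joint error probability at most $\epsilon$. For $K\ge4$, $\epsilon<1/2$ and $q\ge q_0(K,\epsilon)$, we prove that, as $n\to\infty$,
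\begin{equation}\label{eq:main}
1-\gamma-o(1)\le \log\frac{(M^*)^K}{K!}-R_n\le 1+o(1).
\end{equation}
Here $\gamma=0.5772\ldots$ is Euler's constant, and $R_n$ is the normal approximation with a skewness correction, defined in~\eqref{eq:Rn}. The lower bound holds for all $q>K\ge 4$ and $\epsilon\in(0,1)$. On the same scale, \cite[Th.~2]{LFP} certifies at most $-1+o(1)$.

Several ingredients are borrowed. The achievability bound uses the Poisson approximation of~\cite{AGG}; exact asymptotics of random coding for one user were obtained by Honda~\cite{Hon}. Transferring weak dependence from the outputs to the inputs, and adapting the auxiliary output distribution to the code, are steps that appear at second order in~\cite{YT}. Our bound on characteristic functions at high frequencies adapts an argument of Rao and Yehudayoff~\cite{RY}. We also use ideas behind the level-$k$ inequalities~\cite{OD} and Finner's inequality~\cite{Fin}. We add a transfer for polynomials of growing degree that tolerates the hidden multiplicities, and a self-improving estimate based on outputs close to the decoding threshold.

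\section{Finite-Blocklength Framework}
Throughout, $q>K\ge2$, logarithms are natural, and $\Phi$ and $\phi$ are the standard normal distribution function and density. We use the codes of~\cite{LFP}.

\begin{definition}[Code]
A code of size $M$ assigns a word of $[q]^n$ to each message in $[M]$, and a list of $K$ messages to each output $Y=(Y_1,\dots,Y_n)$. The users send independent uniform messages over~\eqref{eq:ch}. A user is in error if its message is missing from the list or is also sent by another user. The probability of this event is the per-user probability of error (PUPE). The probability that at least one user is in error is the joint probability of error (JPE). We write $M^*(n,\epsilon)$ for the largest size of a code with JPE at most $\epsilon$.
\end{definition}

Let $Q$ denote the law of inputs and outputs when all input symbols are independent and uniform. Let $s_k$ be the number of surjections from $[K]$ onto $[k]$. Under $Q$, a given output symbol of cardinality $k$ has probability $e^{-\iota_k}$, and the cardinality equals $k$ with probability $p_k$, where
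\[
\iota_k=\log\frac{q^K}{s_k},\qquad p_k=\binom qk\frac{s_k}{q^K}.
\]

\subsection{A Non-Asymptotic Achievability Bound}
Write $X_S=(X_j)_{j\in S}$ for the words sent by the users in $S$, and define
\[
\Lambda=\binom MK Q(Y),\qquad \Lambda_\emptyset=\frac{K^2\Lambda}{M},\qquad
\Lambda_S=\binom K{|S|}\binom M{K-|S|}Q(Y|X_S)\quad(0<|S|<K).
\]

\begin{theorem}[Joint decoding]\label{th:poisson}
For every $n$, $M\ge K$ and $\eta>0$, there is a code of size $M$ whose JPE, and hence PUPE, is at most
\begin{equation}\label{eq:poisson}
\E_Q\Big[1-\frac{1-e^{-\Lambda}}{\Lambda}\Big]+\frac{\binom K2}{M}+K\eta+Q\Big[\max_{S\subsetneq[K]}\Lambda_S>\eta\Big].
\end{equation}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:poisson}.\end{IEEEproof}

\subsection{Asymptotic Analysis}
Put $H=\sum_kp_k\iota_k$, $V=\sum_kp_k(\iota_k-H)^2>0$ and $\kappa=\sum_kp_k(\iota_k-H)^3$. With $\sigma=\sqrt{nV}$ and $x_\epsilon=\Phi^{-1}(\epsilon)$, let
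\begin{equation}\label{eq:Rn}
R_n=nH+\sigma x_\epsilon+\frac{\kappa}{6V}(x_\epsilon^2-1),\qquad
r_n=\log\frac{M^*(n,\epsilon)^K}{K!}-R_n .
\end{equation}
All limits are taken as $n\to\infty$ with $K$, $q$ and $\epsilon$ fixed.

\begin{theorem}[Achievability]\label{th:ach}
Let $q>K\ge2$ and $\epsilon\in(0,1)$. Then $\liminf r_n>-\infty$. If $K\ge4$, then
\[
\liminf r_n\ge1-\gamma ,
\]
whereas the bounds of \cite[Th.~2]{LFP} can be at most $\epsilon$ only if $\log(M^K/K!)\le R_n-1+o(1)$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:ach}.\end{IEEEproof}

The following is our main result. It places no restriction on the encoder or the decoder.

\begin{theorem}[Converse]\label{th:conv}
For every $K\ge2$ and $\epsilon\in(0,1/2)$ there is a number $q_0(K,\epsilon)$ such that $\limsup r_n<\infty$ for every $q\ge q_0(K,\epsilon)$. If in addition $K\ge4$, then
\[
\limsup r_n\le1 .
\]
\end{theorem}
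\begin{IEEEproof}See Appendix~\ref{app:conv}.\end{IEEEproof}

Theorems~\ref{th:ach} and~\ref{th:conv} give~\eqref{eq:main}. In the range of Theorem~\ref{th:conv}, they also give, for every $K\ge2$,
\[
K\log M^*(n,\epsilon)=nH+\sqrt{nV}\,\Phi^{-1}(\epsilon)+O(1).
\]
In particular, there is no $\log n$ term.

\begin{remark}
Some lower bound on $q$ is needed, since uniform inputs are not optimal even to first order when $K/q>\log 2$ is fixed and $q$ is large~\cite{BP}. We do not make $q_0$ explicit, and the value that our proof gives is very large.
\end{remark}

\begin{remark}
Since $\mathrm{PUPE}\le\mathrm{JPE}\le K\cdot\mathrm{PUPE}$, the largest size $M_{\rm p}$ with PUPE at most $\epsilon$ lies between $M^*(n,\epsilon)$ and $M^*(n,K\epsilon)$. Hence $K\log M_{\rm p}=nH-\Theta(\sqrt n)$ if $\epsilon<1/(2K)$ and $q\ge q_0(K,K\epsilon)$. We do not determine the coefficient under this criterion.
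\end{remark}

The converse rests on one number $D$, which measures how large a low-degree polynomial can be on a non-negligible part of the codebook. We show that the information density of the code is Gaussian up to an error of order $D/\sigma$. A nearly optimal code must then succeed on most outputs whose information density lies within a constant multiple of $D$ above the threshold. Such outputs cannot be much more likely under the code than under $Q$. This in turn bounds the polynomials, with $D$ replaced by a constant multiple of $D/\log q$. For large $q$, the two statements force $D$ to be polylogarithmic in $n$, which is enough for an Edgeworth expansion.

\section{Consequence for Group Testing}
As explained in~\cite{LFP}, a codebook defines an A-channel design with $n$ groups of $q$ tests, in which each item joins one test of each group. Suppose that the defective set is uniform among the $d$-subsets of $N$ items and must be recovered exactly.

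\begin{corollary}
Let $d\ge4$, $\epsilon\in(0,1/2)$ and $q\ge q_0(d,\epsilon)$, and define $R_n$ with $K=d$. The largest number $N^*$ of items for which an A-channel design has error probability at most $\epsilon$ satisfies
\[
e^{(1-\gamma)/d}-o(1)\le\frac{N^*}{(d!\,e^{R_n})^{1/d}}\le e^{1/d}+o(1).
\]
\end{corollary}
\begin{IEEEproof}
The error probability of a design is at most the JPE of the corresponding code, and is smaller by at most $\binom d2/N$. For the relevant $N$ this difference is exponentially small. Apply Theorems~\ref{th:ach} and~\ref{th:conv}; the proof of the latter allows JPE $\epsilon+1/n$.
\end{IEEEproof}

\section{Conclusions}
For $K\ge4$, joint error below $1/2$ and a sufficiently large alphabet, we determined the optimal codebook size of the unsourced A-channel asymptotically within a factor $e^{\gamma/K}$. The remaining gap is the difference between Poisson occupancy of the outputs and a perfect packing. We do not know which end is correct. The constant term for small alphabets and under the PUPE criterion is also left open.

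\appendices
\section{Proofs of the Achievability Bounds}
\subsection{Preliminaries}\label{app:pre}
Let $T=\sum_i(\iota_{|Y_i|}-H)$, so that $Q(Y)=e^{-nH-T}$. Put $\chi_0(\theta)=\E_Qe^{\ii\theta T}$ and
\[
G(u)=\Phi(u/\sigma)+\frac{\kappa}{6V\sigma}\Big(1-\frac{u^2}{\sigma^2}\Big)\phi(u/\sigma).
\]
For bounded $r$,
\begin{equation}\label{eq:G}
G(R_n-nH+r)=\epsilon+r\phi(x_\epsilon)/\sigma+o(1/\sigma).
\end{equation}

For $K\ge4$, the law of $\iota_{|Y_1|}$ is non-lattice. Indeed, $s_1=1$, $s_2=2^K-2$ and $s_K=K!$. If $\log s_2$ and $\log s_K$ were commensurable, comparing powers of two would give $K!=(2^K-2)^v$, where $v\ge K/2$ is the exponent of $2$ in $K!$. This is impossible, since $K!\le((K+1)/2)^K<(2^K-2)^{K/2}$.

We use two facts from~\cite[Ch.~XVI.3--5]{Fel}. Let $\hat G$ be the Fourier--Stieltjes transform of $G$. First, a random variable $W$ with characteristic function $\chi$ satisfies, for every $a>0$,
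\begin{equation}\label{eq:smooth}
\sup_u|\PP[W\le u]-G(u)|\le\frac1\pi\int_{-a}^a|\chi-\hat G|\frac{d\theta}{|\theta|}+\frac{24\sup|G'|}{\pi a},
\end{equation}
and the same holds with $\Phi(\cdot/\sigma)$ in place of $G$. Second, for $\chi=\chi_0$ the integral is $O(1/\sigma)$ for small fixed $a$, and it is $o(1/\sigma)$ for every fixed $a$ in the non-lattice case. Thus $G$ approximates the distribution function of $T$ under $Q$ uniformly within $O(1/\sigma)$, and within $o(1/\sigma)$ if $K\ge4$.

\subsection{Proof of Theorem~\ref{th:poisson}}\label{app:poisson}
Assume $K\eta<1$, and draw the codewords independently and uniformly. For each output produced by some $K$-set of messages, the decoder returns one such set. The probability of success is then $K!/M^K$ times the number of these outputs.

Call a $K$-set regular if its codewords satisfy $\max_S\Lambda_S\le\eta$. Fix an output $y$, and let $I_B$ indicate that the $K$-set $B$ is regular and produces $y$. Then $\lambda_y=\sum_B\E I_B=\rho_y\Lambda(y)$, where $\rho_y$ is the conditional probability of regularity given $y$. Suppose $\lambda_y>0$. Since $I_B$ is independent of the family of indicators of sets disjoint from $B$, \cite[Th.~1]{AGG} gives
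\[
\Big|\PP\Big[\sum_BI_B=0\Big]-e^{-\lambda_y}\Big|\le(b_1+b_2)\frac{1-e^{-\lambda_y}}{\lambda_y}.
\]
Here $b_1$ is the sum of $\E I_B\,\E I_{B'}$ over intersecting ordered pairs, and $b_2$ is the sum of $\E[I_BI_{B'}]$ over such pairs with $B\ne B'$.

We have $b_1\le\lambda_yK\binom{M-1}{K-1}Q(y)=\lambda_y\Lambda_\emptyset\le\lambda_y\eta$. Given the codewords of $B$, a set that meets $B$ exactly in $S$ produces $y$ with probability $Q(y|X_S)$. By regularity, each value of $|S|$ contributes at most $\lambda_y\eta$ to $b_2$. Hence $b_1+b_2\le K\eta\lambda_y$. By concavity, $1-e^{-\lambda_y}\ge\rho_y(1-e^{-\Lambda(y)})$. Summing over $y$, the expected probability of success is at least
\[
(1-K\eta)\frac{K!\binom MK}{M^K}\,\E_Q\Big[\frac{1-e^{-\Lambda}}\Lambda\one\{\max_S\Lambda_S\le\eta\}\Big].
\]
Since $K!\binom MK/M^K\ge1-\binom K2/M$, this proves~\eqref{eq:poisson}.

\subsection{Proof of Theorem~\ref{th:ach}}\label{app:ach}
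Fix $r$, and choose $M$ so that $t=\log\binom MK-nH$ equals $R_n-nH+r+o(1)$. Take $\eta=1/n$.

For one channel use, the numbers $a_j=I(X_1;Y|X_2,\dots,X_{j+1})$, $0\le j<K$, are nondecreasing and sum to $H$. They are not all equal, because $a_{K-1}-a_0=I(X_1;X_2,\dots,X_K|Y)>0$. Indeed, given $Y=\{1,2\}$, the events $X_1=1$ and $X_2=\dots=X_K=1$ are both possible but exclude each other. Therefore
\[
H(Y|X_S)=\sum_{j\ge|S|}a_j>\frac{K-|S|}KH\qquad(0<|S|<K).
\]
By Hoeffding's inequality, the last term of~\eqref{eq:poisson} is exponentially small.

Let $\xi_1$ be uniform on $[0,1]$ and $\xi_2$ standard exponential, independent of each other and of $T$. Since $\Lambda=e^{t-T}$, the first term of~\eqref{eq:poisson} equals
\[
\PP[\xi_2<\Lambda\xi_1]=\PP[T<t+\log\xi_1-\log\xi_2].
\]
The shift $\log\xi_1-\log\xi_2$ has mean $\gamma-1$ and finite variance. For $K\ge4$, Appendix~\ref{app:pre} shows that~\eqref{eq:poisson} equals $\epsilon+(r+\gamma-1)\phi(x_\epsilon)/\sigma+o(1/\sigma)$. Thus every $r<1-\gamma$ is achievable. For $K=2,3$ the remainder is $O(1/\sigma)$, and a sufficiently negative $r$ works.

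Finally, both bounds of \cite[Th.~2]{LFP} contain the term $\ell=K$, which is $\E_Q\min\{1,\binom{M-K}KQ(Y)\}$. It increases with $M$. For the above $M$ and $K\ge4$ it equals
\[
\PP[T<t+o(1)-\log\xi_1]=\epsilon+(r+1)\phi(x_\epsilon)/\sigma+o(1/\sigma),
\]
which exceeds $\epsilon$ for large $n$ if $r>-1$.

\section{Proof of the Converse}\label{app:conv}
\subsection{Preliminaries}
The letters $C$ and $c$ denote positive constants that depend only on $K$ and $\epsilon$, and may change from line to line. We take $q$ large in terms of these constants, and then $n$ large. The symbols $O(\cdot)$ and $o(\cdot)$ may depend on $q$. Since $1\le s_k\le K^K$, we have $|\iota_k-H|\le C$, and so $\sum_kp_k|\iota_k-H|^3\le CV$.

Fix $r\ge0$, and put $t^*=R_n-nH+r$ and $\epsilon_n=\epsilon+1/n$. Suppose that, for infinitely many $n$, there is a code with JPE at most $\epsilon_n$ and $\log(M^K/K!)\ge nH+t^*$. We show that $r\le1$ if $K\ge4$, and that $r$ is bounded in terms of $K,q,\epsilon$ otherwise.

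\begin{lemma}\label{lem:exp}
There is a subcode of size $M'$ and JPE $\epsilon'\le\epsilon_n$ such that
\begin{equation}\label{eq:t}
t:=\log(M'^K/K!)-nH\ge t^*-\sigma(\epsilon_n-\epsilon').
\end{equation}
Its codewords are distinct, and its JPE given any message of user~1 is at most $\epsilon'+3/\sigma$.
\end{lemma}
\begin{IEEEproof}
Keep the decoder, and choose a set of $M'$ messages that maximizes $K\log M'+\sigma s$, where $s=1-\epsilon'$ is its probability of success. Comparison with the full code gives $\epsilon'\le\epsilon_n$ and~\eqref{eq:t}. In particular, $M'$ is exponentially large.

Deleting a message with conditional success probability $s'$ changes $s$ to
\[
\Big(s-\frac{Ks'}{M'}\Big)\Big(1-\frac1{M'}\Big)^{-K}\ge s+\frac{K(s-s')}{M'}-\frac{K^2}{M'^2},
\]
and lowers $K\log M'$ by at most $2K/M'$. By maximality, $s-s'\le2/\sigma+K/M'\le3/\sigma$. Two messages with the same codeword cannot both succeed with the same $K-1$ other messages. As each succeeds with probability above $1/2$, the codewords are distinct.
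\end{IEEEproof}

We work with this subcode from now on. Let $\mu$ be the uniform law on its codewords. Under $\PP$, the words $X_1,\dots,X_K$ are independent with law $\mu$, and $\cS$ is the event of success. From~\eqref{eq:t} and $\phi\le1$,
\begin{equation}\label{eq:near}
t\ge-C\sigma,\qquad\epsilon'\le\Phi(t/\sigma)+C/\sigma .
\end{equation}
Each output is decoded to one set of messages. Hence, for every set $\mathcal B$ of outputs,
\begin{equation}\label{eq:count}
\PP[\cS,Y\in\mathcal B]\le|\mathcal B|e^{-nH-t}=\E_Q\big[e^{T-t}\one\{Y\in\mathcal B\}\big].
\end{equation}

\emph{Polynomials.} For $a,x\in[q]$, let $z_a(x)=-1$ if $x=a$, and $z_a(x)=1/(q-1)$ otherwise. Each $z_a$ has mean zero under the uniform law, and
\begin{equation}\label{eq:z}
\one\{x=a\}=\tfrac1q-\big(1-\tfrac1q\big)z_a,\qquad\sum_az_a=0,\qquad\sum_az_a^2\le2,\qquad z_a^2=\tfrac1{q-1}-\tfrac{q-2}{q-1}z_a .
\end{equation}
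For a word $x$ and an index $v=(i,a)$, put $z_v(x)=z_a(x_i)$. A \emph{$k$-form} is a real array $P_{v_1\dots v_k}$ that vanishes unless the $k$ time indices are distinct. We write $|P|$ for its Euclidean norm, $P(\cdot,\dots,\cdot)$ for the associated multilinear form, and $P[z]=P(z,\dots,z)$. Define $\alpha_0(h)=1$ and
\[
\alpha_k(h)=\max\Big\{1,\ \sup_{|P|\le1,\ \mu(A)\ge e^{-h}}\E_\mu\big[P[z(X)]^2\,\big|\,X\in A\big]^{1/2}\Big\}\le(2n)^{k/2}.
\]

Let $L=\lceil\log n\rceil$. Each $\alpha_k(h)$ is nondecreasing in $h$, and $0\le\sum_{k\le L^2}\log_2\alpha_k(h)\le L^5$. By the pigeonhole principle, we can fix $h\in[0,3L^9]$ such that
\begin{equation}\label{eq:double}
\alpha'_k:=\alpha_k(h+3L^4)\le2\alpha_k,\qquad\alpha_k:=\alpha_k(h),\qquad\text{for all }k\le L^2 .
\end{equation}
Let $\beta=\beta(K)\ge1$ be the constant chosen in Lemma~\ref{lem:transfer}. Define $D$ as the smallest number $D\ge L^{11}$ with
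\[
\alpha_k\le(k!)^\beta D^{k/2}\qquad\text{for all }1\le k\le L^2 .
\]

A set $A$ of codewords is \emph{large} if $\mu(A)\ge e^{-h-L^4}$. A \emph{large rectangle} is a law $\nu$ obtained by conditioning each $X_j$ on a large set. An event is \emph{negligible} if its probability is at most $e^{-h-2L^4}$. If $A$ is large, a negligible event has probability at most $e^{-L^4}$ given $X_1\in A$.

\subsection{From Outputs to Codewords}
For nonempty $S\subseteq[K]$, let $z_S$ be the entrywise product of the vectors $z(X_j)$, $j\in S$. Its entries lie in $[-1,1]$.

\begin{lemma}\label{lem:mixed}
Order the users in any way. Given nonempty sets $S_1,\dots,S_k$, let $k_j$ be the number of them whose last user is $j$. For every $k$-form $P$, possibly vector-valued,
\[
|P(z_{S_1},\dots,z_{S_k})|\le|P|\prod_j\alpha'_{k_j}
\]
except with probability at most $Ke^{-h-3L^4}$.
\end{lemma}
\begin{IEEEproof}
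The set $\{x:|P[z(x)]|>\alpha'_k|P|\}$ has $\mu$-measure below $e^{-h-3L^4}$. Otherwise, conditioning on it and summing over the components of $P$ would contradict the definition of $\alpha'_k$.

Now reveal the users in order. At user $j$, contract the $k_j$ indices assigned to $j$, and regard the indices not yet contracted as labels of components. The earlier users only multiply the coefficients by numbers in $[-1,1]$. So the norm grows by a factor at most $\alpha'_{k_j}$, except with conditional probability $e^{-h-3L^4}$.
\end{IEEEproof}

Call a number $w\ge L^{11}$ \emph{admissible} if the following holds for every real function $f$ on the codebook and every $\Xi>0$:
\begin{equation}\label{eq:adm}
\Big\{\cS,\ T\le t+w,\ \Big|\sum_jf(X_j)\Big|>\Xi\Big\}\text{ is negligible}\ \Longrightarrow\ \mu(|f|>3\Xi)\le2e^{-h-L^4}.
\end{equation}

\begin{lemma}\label{lem:transfer}
If $w$ is admissible, then $D\le\max\{L^{11},Cw/\log q\}$.
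\end{lemma}
\begin{IEEEproof}
\emph{Step 1: polynomials of the output.} The vector $Z=\sum_{S\ne\emptyset}z_S$ is a function of $Y$, because
\[
Z_{i,a}=\prod_j\big(1+z_a(X_{j,i})\big)-1=\frac{\one\{a\notin Y_i\}}{(1-1/q)^K}-1 .
\]
Let $p\in\mathbb R^q$ be a unit vector, and let $X$ be uniform on $[q]$. Since $q^s\le1+(q-1)s$ on $[0,1]$, we have $\E\exp(p_X^2\log q)\le2$. Also $|\sum_{a\in Y_i}p_a|\le\sum_j|p_{X_{j,i}}|$. By the standard properties of sub-Gaussian variables~\cite[Secs.~2.5--2.6]{Ver},
\begin{equation}\label{eq:subg}
\log\E_Q\exp\Big(s\sum_{a\in Y_i}p_a-s\,\E_Q\sum_{a\in Y_i}p_a\Big)\le\frac{Cs^2}{\log q}\qquad(s\in\mathbb R).
\end{equation}
By independence over time, $\|P[Z]\|_{L^m(Q)}\le(Cm/\log q)^{1/2}|P|$ for $1$-forms $P$ and $m\ge2$.

For a $k$-form $P$ with $|P|\le1$, color the times independently and uniformly with $k$ colors. Keep the entries whose $l$-th time has color $l$ for every $l$. The resulting form has mean $k^{-k}P$, and it is linear in each of $k$ independent blocks. Applying the bound for $1$-forms and Minkowski's inequality once per block gives $\|P[Z]\|_{L^m(Q)}\le k^k(Cm/\log q)^{k/2}$. Take $m=2w$. Markov's inequality and~\eqref{eq:count} yield
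\begin{equation}\label{eq:out}
\PP\big[\cS,\ T\le t+w,\ |P[Z]|>\Xi_k\big]\le e^we^{-2w}\le e^{-h-3L^4},\qquad\Xi_k=k!\Big(\frac{Cw}{\log q}\Big)^{k/2}.
\end{equation}

Next expand
\begin{equation}\label{eq:expand}
P[Z]=\sum_jP[z(X_j)]+\sum_{|S|\ge2}P[z_S]+\sum_{\text{mixed}}P(z_{S_1},\dots,z_{S_k}),
\end{equation}
where a term is mixed if its sets $S_l$ are not all equal. For $k\le L^2$, the bounds below exclude at most $C2^{Kk}$ events of probability at most $e^{-h-3L^4}$. Their union with the event in~\eqref{eq:out} is negligible.

\emph{Step 2: collision terms.} Let $\eta=4^{-K}/300$, and assume $q-1\ge1/\eta$. Let $I_v$ be the sum of the squared entries of $P$ with first index $v$. Call $v$ heavy if $I_v>(\eta/\alpha'_1)^2$, and light otherwise. There are at most $(\alpha'_1/\eta)^2$ heavy indices. Write $P=P^0+P^1$ according to whether the first index is light or heavy.

Fix $S$ and two distinct users $j,j'\in S$. Given the other users, $P^0[z_S]$ is a $k$-form in $z(X_j)$. By~\eqref{eq:z} and Lemma~\ref{lem:mixed}, its squared norm is at most
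\[
\sum_{v\text{ light}}I_vz_v(X_{j'})^2\le\frac1{q-1}+\alpha'_1\Big(\sum_{v\text{ light}}I_v^2\Big)^{1/2}\le2\eta .
\]
For $P^1$, apply Cauchy--Schwarz to the first index and Lemma~\ref{lem:mixed} to the others. We obtain
\begin{equation}\label{eq:coll}
\sum_{|S|\ge2}|P^0[z_S]|\le\frac{\alpha'_k}{12},\qquad\sum_{|S|\ge2}|P^1[z_S]|\le\frac{2^K}\eta\alpha'_1\alpha'_{k-1}.
\end{equation}

\emph{Step 3: degree one.} We use the following observation. If every $k$-form with $|P|\le1$ satisfies $|P[z]|\le b$ outside a set of measure $4e^{-h-L^4}$, then $\alpha_k\le b+1$. This holds because $4e^{-L^4}(2n)^k\le1$.

Let $k=1$, so that there are no mixed terms. Applying \eqref{eq:adm} and \eqref{eq:out}--\eqref{eq:coll} to $P^0$ gives $|P^0[z]|\le3\Xi_1+\alpha'_1/4$ outside a set of measure $2e^{-h-L^4}$.

For the heavy part, note that $\sum_v|P^1_v|\le\alpha'_1/\eta$, and put $f(x)=\sum_i|P^1_{i,x_i}|$. Apply~\eqref{eq:out} to the vector with entries $|P^1_v|$. On $\{\cS,T\le t+w\}$, apart from a negligible event,
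\[
0\le\sum_jf(X_j)\le K\sum_i\sum_{a\in Y_i}|P^1_{i,a}|\le K\Big(\Xi_1+\frac{K\alpha'_1}{\eta q}\Big).
\]
By~\eqref{eq:adm}, $f$ is at most three times the right side outside a set of measure $2e^{-h-L^4}$. Moreover, $|P^1[z]|\le f+\alpha'_1/(\eta(q-1))$. For large $q$, we get $\alpha_1\le1+3(K+1)\Xi_1+\alpha'_1/3$. By~\eqref{eq:double}, $\alpha_1\le D_1^{1/2}$, where $D_1=C_1w/\log q$ and $C_1$ is a large constant.

\emph{Step 4: higher degrees.} We prove $\alpha_k\le N_k:=(k!)^\beta D_1^{k/2}$ by induction. Let $2\le k\le L^2$. For a mixed term, let $n_j$ be the number of sets $S_l$ that contain $j$, and put $s=\max_j\min\{n_j,k-n_j\}\in[1,k/2]$. The number of terms with a given $s$ is at most $\big(2(s+1)\binom ks\big)^K\le\binom ks^{3K}$.

In Lemma~\ref{lem:mixed}, place last a user that attains the maximum. Then every $k_j$ is below $k$, and $\prod_jk_j!\le k!/\binom ks$. By induction and~\eqref{eq:double}, the mixed terms and the second sum in~\eqref{eq:coll} together are at most
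\[
2^KN_k\Big(\sum_{1\le s\le k/2}\binom ks^{3K-\beta}+\frac4\eta k^{-\beta}\Big)\le\frac{N_k}{12}.
\]
The last inequality holds for all $k\ge2$ once $\beta$ is large in terms of $K$, and this fixes $\beta$. Now \eqref{eq:adm}, \eqref{eq:out} and~\eqref{eq:expand} give
\[
\alpha_k\le1+3\Xi_k+\alpha'_k/4+N_k/4 .
\]
For large $C_1$ we have $1+3\Xi_k\le N_k/4$. Then~\eqref{eq:double} gives $\alpha_k\le N_k$.
\end{IEEEproof}

\subsection{Moments on Large Rectangles}
For an array $\tau$ indexed by $[q]^S$, let $\|\tau\|_+$ be the supremum of $\sum_a|\tau_a|\prod_{j\in S}f_j(a_j)$ over nonnegative unit vectors $f_j\in\mathbb R^q$. This is a norm, and $\|\tau\|_+\le|\tau|$. We say that functions $g_1,\dots,g_n:[q]^K\to\mathbb C$ have \emph{size} $\rho$ if they can be written as
\[
g_i(x_1,\dots,x_K)=\sum_{S\ne\emptyset}\ \sum_{a\in[q]^S}\tau^{i,S}_a\prod_{j\in S}z_{a_j}(x_j),
\]
with $\|\tau^{i,S}\|_+\le\rho$ for $|S|\ge2$, and $\sum_i|\tau^{i,S}|^2\le\rho^2D$ for $|S|=1$.

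If each $g_i$ depends only on $|Y_i|$, has $Q$-mean zero and is bounded by $\rho$, then the family has size $C\rho$ and no terms with $|S|=1$. To see this, use M\"obius inversion over the partitions of $[K]$. It writes $g_i$ as a combination, with coefficients at most $C\rho$, of products over the blocks $B$ of $\sum_a\prod_{j\in B}\one\{x_j=a\}$. By~\eqref{eq:z}, each such factor is a combination, with coefficients at most $1$, of the constant $1$ and the sums $\sum_a\prod_{j\in S}z_a(x_j)$ with $S\subseteq B$ and $|S|\ge2$. A product of such sums over disjoint sets has $\|\cdot\|_+\le1$. The constant term of $g_i$ is its $Q$-mean, which is zero.

\begin{lemma}\label{lem:mom}
Let $g_1,\dots,g_n$ have size $\rho$, and evaluate $g_i$ at the inputs of time $i$. For every large rectangle $\nu$ and $1\le k\le L^2$,
\[
\Big|\E_\nu\sum_{i_1<\dots<i_k}g_{i_1}\cdots g_{i_k}\Big|\le(Ck^{2\beta}\rho D)^k .
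\]
\end{lemma}
\begin{IEEEproof}
For distinct times $i_1,\dots,i_m$, let $\omega_j(i_1,\dots,i_m)$ be the Euclidean norm of the array $\big(\E_\nu\prod_lz_{a_l}(X_{j,i_l})\big)_{a\in[q]^m}$. Put $\omega_j=0$ if a time is repeated. By duality, for any function $f$ of $X_j$, the $k'$-form with entries $\E_\nu[fz_{v_1}\cdots z_{v_{k'}}]$ has norm at most $\alpha'_{k'}(\E_\nu f^2)^{1/2}$. Take for $f$ the product of the last $m-k'$ factors, and sum over their symbols. This gives
\begin{equation}\label{eq:slice}
\sup_{i_{k'+1},\dots,i_m}\ \sum_{i_1,\dots,i_{k'}}\omega_j(i_1,\dots,i_m)^2\le2^m(\alpha'_{k'})^2 .
\end{equation}

Fix the sets $S_1,\dots,S_k$ chosen in the $k$ factors. Summing over the symbols of one factor at a time, we bound their contribution by
\[
\sum_{i_1,\dots,i_k}\prod_l\|\tau^{i_l,S_l}\|_+\prod_j\omega_j(i_l:j\in S_l).
\]
Sum over the times $i_l$ in increasing order of the second largest element of $S_l$, taking singletons first. If $|S_l|\ge2$, apply Cauchy--Schwarz to the two largest users of $S_l$, and take suprema over $i_l$ for its other users. If $|S_l|=1$, apply Cauchy--Schwarz to its user and to $|\tau^{i_l,S_l}|$.

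With this order, each user $j$ undergoes all of its $k_j$ Cauchy--Schwarz steps before any supremum, so~\eqref{eq:slice} applies. If there are $s$ singletons, then $s+\sum_jk_j=2k$, and the contribution is at most
\[
\rho^kD^{s/2}\prod_j2^{k/2}\alpha'_{k_j}\le(Ck^{2\beta}\rho D)^k .
\]
There are at most $2^{Kk}$ choices of the sets.
\end{IEEEproof}

\begin{lemma}\label{lem:crude}
The ratio $\delta=D/\sigma$ satisfies $\delta\le C/\log q$.
\end{lemma}
\begin{IEEEproof}
Apply Lemma~\ref{lem:mom} to $(\iota_{|Y_i|}-H)^2-V$ with $k=1$, and to $\iota_{|Y_i|}-H$ with $k=2$. This gives $\E_\nu T^2\le\sigma^2+CD^2$. Recall that $\epsilon<1/2$. By Chebyshev's inequality, \eqref{eq:near} and Lemma~\ref{lem:exp}, there is $w=C(\sigma+D)$ such that
\[
\PP[\cS,\ T\le t+w\mid X_1\in A]\ge\tfrac12+c\qquad\text{for every large }A .
\]

We check that $w$ is admissible. Let $f$ and $\Xi$ satisfy the hypothesis of~\eqref{eq:adm}, and let $m$ be a median of $\sum_{j\ge2}f(X_j)$. If $A=\{f+m>\Xi\}$ were large, the event in~\eqref{eq:adm} would have probability at least $c$ given $X_1\in A$, which is impossible. The same holds for $\{f+m<-\Xi\}$. Thus $|f+m|\le\Xi$ outside a set of measure $2e^{-h-L^4}$. Some $K$ codewords outside this set satisfy $|\sum_jf(x_j)|\le\Xi$. Hence $K|m|\le(K+1)\Xi$, and~\eqref{eq:adm} follows.

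Lemma~\ref{lem:transfer} now gives $D\le\max\{L^{11},C(\sigma+D)/\log q\}$, which implies the claim.
\end{IEEEproof}

\subsection{The Characteristic Function}
Let $b_{i,a}=\mu(x_i=a)-1/q$. Then $\sum_ab_{i,a}=0$ and $\sum_i|b_i|^2\le\alpha_1^2\le D$. Define
\[
f_i(y)=\lambda\sum_{a\in y}b_{i,a},\qquad u_i=\iota_{|Y_i|}-H-f_i(Y_i),\qquad U=\sum_iu_i .
\]
We need two cases. In the first, $\lambda=0$ and $U=T$. In the second, $\lambda$ is a constant depending only on $K$, and $D=L^{11}$. In the second case only, the constants in Lemmas~\ref{lem:high} and~\ref{lem:low} may depend on $q$. We have $|f_i|\le C|b_i|$, and by symmetry $f_i$ has mean zero under $Q$ given $|Y_i|$. Fix a large rectangle $\nu$, and put $\chi(\theta)=\E_\nu e^{\ii\theta U}$.

\begin{lemma}\label{lem:high}
For $|\theta|\le c$, we have $|\chi(\theta)|\le e^{-c\sigma^2\theta^2}+n^{-2}$. If $K\ge4$, then also $|\chi(\theta)|\le n^{-2}$ for large $n$, uniformly on any fixed compact set that does not contain $0$.
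\end{lemma}
\begin{IEEEproof}
Following~\cite{RY}, we reveal $X=X_1$ forward in time and $X'=(X_2,\dots,X_K)$ backward. In this proof, subscripts of $X$ and $X'$ denote times. Let $\nu_i$ be the law of $X_i$ given $X_{<i}$, and $\nu'_i$ the law of $X'_i$ given $X'_{>i}$. The latter is a product over users.

\emph{Step 1: a product bound.} Define
\[
F_i=\E\Big[\exp\Big(\ii\theta\sum_{l\ge i}u_l\Big)\Big|X_{<i},X'\Big],\qquad\varrho_i=\frac{|F_i|^2}{\E[|F_{i+1}|^2\mid X_{<i},X']},
\]
with $0/0=0$. Both depend only on $(X_{<i},X'_{\ge i})$. Backward induction gives $|F_1|^2=\E[\prod_i\varrho_i|X']$.

Let $s_*$ be the largest singular value of the kernel $e^{\ii\theta u_i(a,b)}$ between $L^2(\nu_i)$ and $L^2(\nu'_i)$. Since $F_{i+1}$ does not depend on $X'_i$, we have $\E[\varrho_i|X,X'_{>i}]\le s_*^2$. The fourth powers of the singular values sum to $1-\Gamma_i$, where
\[
\Gamma_i=\E\big[1-\cos\theta\big(u_i(a,b)-u_i(\bar a,b)-u_i(a,\bar b)+u_i(\bar a,\bar b)\big)\big]
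\]
with $a,\bar a\sim\nu_i$ and $b,\bar b\sim\nu'_i$ independent. So $s_*^2\le e^{-\Gamma_i/2}$. Integrating $X'_1,X'_2,\dots$ in this order gives $\E\prod_i\varrho_ie^{\Gamma_i/2}\le1$. Hence, for every $g>0$,
\begin{equation}\label{eq:RY}
|\chi(\theta)|^2\le\E\prod_i\varrho_i\le e^{-g/2}+\nu\Big[\sum_i\Gamma_i<g\Big].
\end{equation}

\emph{Step 2: most conditional laws are spread.} Put $\tau=1/(8K)$. Let $J_j$ be the set of times at which the conditional law of user $j$ has an atom larger than $\tau$. It is determined by the word of user $j$. Let $s=1/\log q$. Any law $\pi$ on $[q]$ satisfies $q^{-s}\sum_a\pi(a)^{1-s}\le1$. If $\pi$ has an atom $p>\tau$, then for large $q$ this quantity is at most
\[
e^{-1}p^{1-s}+(1-p)^{1-s}\le1-(1-e^{-1})p+2s\le e^{-\tau/2}.
\]
Multiplying over time gives $\E\big[(q^n\nu(x))^{-s}e^{\tau|J_j|/2}\big]\le1$, where $x$ is the word of user $j$ and $\nu(x)$ its probability. The codewords are distinct and $H\ge K\log(q/K)$, so $q^n\nu(x)\le(2K)^n$. For large $q$, it follows that $|J_j|\le n/(4K)$ except with exponentially small probability. Call a time \emph{spread} if it lies in no $J_j$.

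\emph{Step 3: collisions at spread times.} For $1\le k<K$, let $\cE_k$ be the set of pairs $(a,b)$ such that $b$ contains exactly $k$ distinct symbols and $a$ is one of them. Let $\pi_k>0$ be its probability under $Q$. We claim that, except with probability $n^{-5}$,
\begin{equation}\label{eq:many}
\sum_{i\text{ spread}}(\nu_i\times\nu'_i)(\cE_k)\ge\pi_kn/2 .
\end{equation}

Condition on the word of user $j$, and let $J$ be $J_j$ or $[n]$. In the count of the times in $J$ at which $\cE_k$ occurs, replace the other users one at a time by uniform averages. By~\eqref{eq:z}, each replacement changes the count by a $1$-form of norm at most $\sqrt{nq}$ in the replaced user. By Lemmas~\ref{lem:mixed} and~\ref{lem:crude}, this change is at most $\alpha'_1\sqrt{nq}=O(n^{3/4})$, except with $\nu$-probability $Ke^{-2L^4}$. The final value is $\pi_k|J|$, because $\cE_k$ is invariant under permutations of $[q]$.

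Thus $\cE_k$ occurs at no fewer than $3\pi_kn/4-o(n)$ spread times. Whether $i$ is spread depends only on $(X_{<i},X'_{>i})$. Apply Azuma's inequality forward in $X$ for fixed $X'$, and then backward in $X'$ for fixed $X$, both with deviation $n^{3/4}$. This proves~\eqref{eq:many}.

\emph{Step 4: conclusion.} Let $i$ be spread and $(a,b)\in\cE_k$. With probability at least $1-3K\tau>1/2$, the symbol $\bar a$ does not occur in $b$, and neither $a$ nor $\bar a$ occurs in $\bar b$. The double difference in $\Gamma_i$ then differs by at most $C|b_i|$ from
\[
d_k=\iota_k-\iota_{k+1}=\log(s_{k+1}/s_k).
\]
This error exceeds any fixed positive number at only $O(D)=o(n)$ times.

By the Efron--Stein inequality, $V\le K\sum_k\pi_kd_k^2$, so $\pi_kd_k^2\ge V/K^2$ for some $k$. With this $k$, \eqref{eq:many} gives $\sum_i\Gamma_i\ge c\theta^2\sigma^2$ for $|\theta|\le c$. If $K\ge4$, the non-lattice property shows that $\max_k(1-\cos\theta d_k)$ is bounded away from zero on compact sets not containing $0$. On such a set, \eqref{eq:many} shows that $\sum_i\Gamma_i$ grows linearly in $n$. Both claims now follow from~\eqref{eq:RY}.
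\end{IEEEproof}

For complex $|\zeta|\le c$, define
\[
m_i(\zeta)=\E_Qe^{\zeta u_i},\qquad m=\prod_im_i,\qquad g_i=\frac{e^{\zeta u_i}}{m_i(\zeta)}-1,\qquad E_j(\zeta)=\E_\nu\sum_{i_1<\dots<i_j}g_{i_1}\cdots g_{i_j}.
\]
Under $Q$, the $u_i$ are bounded and centered, and their variances sum to a number in $[\sigma^2,2\sigma^2]$. Hence $|m(\zeta)|\le e^{2\sigma^2|\zeta|^2}$ and $|m(\ii\theta)|\le e^{-\sigma^2\theta^2/4}$.

For $\lambda=0$, the $g_i$ depend only on $|Y_i|$, so they have size $C|\zeta|$. For $\lambda\ne0$, they change by centered functions bounded by $C|\zeta||b_i|$, so they have size $O(|\zeta|)$. By Lemma~\ref{lem:mom},
\begin{equation}\label{eq:Ej}
|E_j(\zeta)|\le(Cj^{2\beta}|\zeta|D)^j\qquad(1\le j\le L^2).
\end{equation}

\begin{lemma}\label{lem:low}
$\displaystyle\int_{-c}^c\big|\chi(\theta)-m(\ii\theta)\big(1+E_1(\ii\theta)\big)\big|\frac{d\theta}{|\theta|}\le C\delta^2$.
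\end{lemma}
\begin{IEEEproof}
Let $k$ be the least even integer above $C_2\log(1/\delta)$, where $C_2$ is a large constant, and put $R=\sqrt k/\sigma$. Since $\delta\ge1/\sigma$, we have $k\le L^2$ and $R\le c$. We may assume $Ck^{2\beta}RD=Ck^{2\beta+1/2}\delta\le1/2$. This follows from Lemma~\ref{lem:crude} for large $q$ in the first case, and from $\delta\to0$ in the second.

We have $\E_\nu e^{\zeta U}=m\sum_{j=0}^nE_j$, where $E_0=1$ and $E_j$ vanishes to order $j$ at $0$. So the Taylor coefficients $a_j$ of $F=m\sum_{j\le k}E_j$ equal $\E_\nu U^j/j!$ for $j\le k$. By~\eqref{eq:Ej}, $|F|\le2e^{2k}$ on $|\zeta|\le R$. Cauchy's estimate gives $|a_j|\le2e^{2k}R^{-j}$. For $|\theta|\le e^{-3}R$, Taylor's formula yields
\[
|\chi(\theta)-F(\ii\theta)|\le a_k\theta^k+\sum_{j\ge k}|a_j||\theta|^j\le6e^{2k}(|\theta|/R)^k .
\]
In the same range, \eqref{eq:Ej} gives $|F-m(1+E_1)|\le C\theta^2D^2e^{-\sigma^2\theta^2/4}$. So this range contributes at most $Ce^{-k}+C\delta^2$ to the integral.

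For $e^{-3}R<|\theta|\le c$, use Lemma~\ref{lem:high} and $|m(1+E_1)|\le(1+C\sigma|\theta|)e^{-\sigma^2\theta^2/4}$. This range contributes at most $Ce^{-ck}+Cn^{-2}\log\sigma$, with $c$ independent of $C_2$. For large $C_2$, the total is at most $C\delta^2$.
\end{IEEEproof}

Take $\lambda=0$. For $|\theta|\le c$ we have $|m(\ii\theta)-e^{-\sigma^2\theta^2/2}|\le C\sigma^2|\theta|^3e^{-\sigma^2\theta^2/4}$ and $|E_1|\le C|\theta|D$. By Lemma~\ref{lem:low} and~\eqref{eq:smooth}, every large rectangle satisfies
\begin{equation}\label{eq:BE}
\sup_u\big|\nu[T\le u]-\Phi(u/\sigma)\big|\le C\delta,
\end{equation}
where $C$ does not depend on $q$.

\subsection{The Self-Improving Step}
\begin{lemma}\label{lem:fine}
$D=L^{11}$.
\end{lemma}
\begin{IEEEproof}
By~\eqref{eq:count}, $\PP[\cS,T<t-D]\le e^{-D}$, so this event is negligible. Since $\PP[\cS]\ge1/2$, \eqref{eq:BE} and Lemma~\ref{lem:crude} give $t\le2\sigma$. With~\eqref{eq:near}, we have $|t|\le C\sigma$.

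Let $A$ be large, and condition on $X_1\in A$. By Lemma~\ref{lem:exp} and~\eqref{eq:near}, failure has probability at most $\Phi(t/\sigma)+C/\sigma$. By~\eqref{eq:BE}, failure with $T<t-D$ already has probability at least $\Phi(t/\sigma)-C\delta$. Hence
\[
\PP[\cS^c,\ T\ge t\mid X_1\in A]\le C\delta .
\]
Let $w=C_3D$ for a large constant $C_3$. By Lemma~\ref{lem:crude}, $w\le\sigma$ for large $q$. If $\mu(B)\ge1/2$, then~\eqref{eq:BE} on $A\times B^{K-1}$ gives
\begin{equation}\label{eq:window}
\PP[\cS,\ t\le T\le t+w,\ X_2,\dots,X_K\in B\mid X_1\in A]\ge2^{1-K}(cC_3-C)\delta-C\delta\ge\delta>e^{-L^4}.
\end{equation}

We check that $w$ is admissible. Let $f$ and $\Xi$ satisfy the hypothesis of~\eqref{eq:adm}. By~\eqref{eq:window}, each such product $A\times B^{K-1}$ contains a tuple with $|\sum_jf(x_j)|\le\Xi$. Let $m$ be a median of $f$, and put $B_+=\{f\ge m\}$ and $B_-=\{f\le m\}$. Taking $A=B=B_\pm$ gives $K|m|\le\Xi$. Taking $B=B_+$ then shows that $\{f>2\Xi\}$ is not large, and taking $B=B_-$ shows the same for $\{f<-2\Xi\}$.

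Lemma~\ref{lem:transfer} gives $D\le\max\{L^{11},CC_3D/\log q\}$. For large $q$, this forces $D=L^{11}$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:conv}}
The mean of $T$ under the code may still be of order $D$. We remove its effect by tilting $Q$. The expansion of $\iota_{|Y_i|}-H$ has no terms with $|S|=1$, so
\[
|\E[\iota_{|Y_i|}-H]|\le C_4|b_i|^2
\]
for a constant $C_4$ depending only on $K$. On the other hand, using $\sum_ab_{i,a}=0$,
\[
\E\sum_{a\in Y_i}b_{i,a}=\sum_ab_{i,a}\Big[\big(1-\tfrac1q\big)^K-\big(1-\tfrac1q-b_{i,a}\big)^K\Big]\ge\big(1-\tfrac1q\big)^{K-1}|b_i|^2\ge\frac{|b_i|^2}2 .
\]
Take $\lambda=4C_4$. By~\eqref{eq:subg}, $c_i=\log\E_Qe^{f_i}$ lies in $[0,C_4|b_i|^2]$ for large $q$. Define the product law $\tilde Q(y)=Q(y)\prod_ie^{f_i(y_i)-c_i}$ and the variable
\[
W=-\log\tilde Q(Y)-nH=U+\sum_ic_i .
\]
The last three bounds show that $\Delta=\E W\le0$. Also $\Delta=O(D)$, since $\E f_i=O(|b_i|^2)$. By~\eqref{eq:count},
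\begin{equation}\label{eq:final}
\epsilon'\ge\PP[W<t]-\E_{\tilde Q}\big[e^{W-t}\one\{W<t\}\big].
\end{equation}

\emph{The law of $W$ under the code.} Since $f_i$ is centered given $|Y_i|$, we have $m(\ii\theta)=\chi_0(\theta)e^{O(\theta^2D)}$ for small fixed $|\theta|\le c$. The functions $g_i-\ii\theta u_i$, with $\zeta=\ii\theta$, have size $O(\theta^2)$. So Lemma~\ref{lem:mom} gives
\[
1+E_1(\ii\theta)=1+\ii\theta\,\E U+O(\theta^2D)=e^{\ii\theta\E U}+O(\theta^2D^2).
\]
By Lemmas~\ref{lem:low} and~\ref{lem:fine},
\begin{equation}\label{eq:close}
\int_{-c}^c\big|\E e^{\ii\theta(W-\Delta)}-\chi_0(\theta)\big|\frac{d\theta}{|\theta|}=O(\delta^2)=o(1/\sigma).
\end{equation}
If $K\ge4$, Lemma~\ref{lem:high} extends the bound $o(1/\sigma)$ to every fixed interval.

\emph{The law of $W$ under $\tilde Q$.} Here the summands are independent. Divide the characteristic function of the $i$-th summand by that of $\iota_{|Y_i|}-H$ under $Q$. For complex $|\theta|\le c$, both functions are within $1/2$ of $1$. Their ratio is $1+O(|b_i|^2)$, again because $f_i$ is centered given $|Y_i|$, and it equals $1$ at $\theta=0$. Cauchy's estimate for its logarithm gives, after reducing $c$,
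\[
\E_{\tilde Q}e^{\ii\theta W}=\chi_0(\theta)e^{\ii\theta\tilde\Delta+O(\theta^2D)},\qquad\tilde\Delta=\E_{\tilde Q}W=O(D).
\]
So~\eqref{eq:close} holds for $W-\tilde\Delta$ under $\tilde Q$. If $K\ge4$, it again extends to every fixed interval. Indeed, $|b_i|$ is below any fixed positive number for all but $O(D)$ times, so the characteristic function is exponentially small on compact sets not containing $0$.

\emph{Conclusion.} Let $K\ge4$. By~\eqref{eq:smooth}, the distribution functions of $W-\Delta$ under $\PP$ and of $W-\tilde\Delta$ under $\tilde Q$ are both uniformly within $o(1/\sigma)$ of $G$. For large $n$, $G$ is increasing on $|u|\le C\sigma$. Since $\Delta\le0$, the first term of~\eqref{eq:final} is at least $G(t)-o(1/\sigma)$. The second equals
\[
\int_0^\infty e^{-u}\,\tilde Q[t-u\le W<t]\,du=\phi(t/\sigma)/\sigma+o(1/\sigma).
\]
Thus $\epsilon'\ge\Psi(t)-o(1/\sigma)$, where $\Psi(u)=G(u)-\phi(u/\sigma)/\sigma$.

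On $|u|\le C\sigma$ we have $0<\Psi'\le1/\sigma$. So~\eqref{eq:t} gives $\Psi(t)\ge\Psi(t^*)-(\epsilon_n-\epsilon')$. With~\eqref{eq:G},
\[
\epsilon+\frac1n\ge\Psi(t^*)-o(1/\sigma)=\epsilon+\frac{(r-1)\phi(x_\epsilon)}\sigma-o(1/\sigma).
\]
Therefore $r\le1$.

For $K=2,3$, use~\eqref{eq:smooth} with $a=c$. The same argument applies with remainders $O(1/\sigma)$ whose constants do not depend on $r$. Hence $r$ is bounded in terms of $K$, $q$ and $\epsilon$. This completes the proof.

\end{document}
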